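# Near-Optimal Post-Hoc Adjustment with Exact Ranking Fairness for Any Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In bipartite ranking, xAUC parity asks that for any two protected groups, the positives of each outrank the negatives of the other equally often. For $K$ groups this is a nonconvex system of $K(K-1)/2$ equations. We give an approximation scheme for maximizing AUC subject to all of them. Its input is the joint distribution of group, label and a finitely valued score. Its output is a randomized adjustment whose disparities, in expectation over the randomization, are exactly zero, and whose AUC is within $\varepsilon$ of the best such adjustment. For any number of groups, the running time is $2^{2^{O(1/\varepsilon^2)}}$ times a fixed polynomial in the input size. If the order within each group must be kept, we come within $\varepsilon$ of the best fair ordering, with disparity at most $\varepsilon$. We also prove that an accuracy of order $1/\log^7K$ is NP-hard to attain, even for calibrated scores and equal base rates. Under the Exponential Time Hypothesis, time doubly exponential in a power of $1/\varepsilon$ is therefore necessary.

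## 1 Introduction

Risk scores decide who is treated first, who is offered credit and who is released before trial. A score can be accurate inside every protected group and still place the deserving members of one group too low relative to another. Kallus and Zhou [10] measure this effect by xAUC, the probability that a positive from one group outranks a negative from another. The disparity of two groups is the difference between the two directions.

Cui, Pan, Zhang and Wang [3] proposed to reduce the disparity after training, by choosing how the ranked lists of the groups are interleaved. Their dynamic program, xOrder, searches for the best balance between AUC and disparity. Their analysis treats the two extremes in which only one of these quantities matters. They later extended the method to many groups [4].

This leaves open whether one can efficiently find a ranking that is fair and also about as accurate as any fair ranking. There are two obstacles. The lattice of interleavings grows exponentially with the number of groups $K$. Also, moving one group changes its disparity with all the others, so it is unclear how to turn a nearly fair ranking into a fair one.

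In this paper we answer the question for randomized adjustments of a finitely valued score whose distribution is given.

- **An approximation scheme (Theorem 1).** For each fixed $\varepsilon$, a polynomial-time algorithm meets any disparity budget, including zero, with AUC within $\varepsilon$ of optimal. The number of groups is part of the input. If the within-group order must be kept, the budget is exceeded by at most $\varepsilon$.
- **A lower bound (Theorem 2).** The running time is doubly exponential in a power of $1/\varepsilon$. Under the Exponential Time Hypothesis, only the power can be improved.
- **Robustness for all $K$ (Corollaries 1 and 2).** The AUC cost of removing a small remaining disparity, or of restoring parity after a small known shift, is bounded independently of $K$.
- **A limit of order preservation (Proposition 1).** With three groups, every optimal fair adjustment may have to change the within-group order of a calibrated score.

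The main tool is a repair step. A small random fraction of individuals is ranked by a group-dependent lottery, which is designed to cancel all remaining disparities at once. The results are theoretical: the scheme is not practical, and we report no experiments.

## 2 Related Works

For classification, Hardt et al. [8] obtain the best randomized post-processing with exactly equalized odds by convex optimization, since error rates are linear in the randomized rule. Ranking metrics compare two individuals, so they are quadratic in the rule.

Pairwise ranking criteria were introduced in [2, 10, 14], and [14] considers the whole matrix of cross-group accuracies. Training methods optimize surrogates of these criteria [2, 14, 17] or of a minimax variant [19]. Post-processing methods include a logistic transformation [10], xOrder [3, 4] and partial optimal transport [11]. The closest works are [3, 4], whose problem we study. To our knowledge, none of these methods finds, in polynomial time, an exactly fair ranking of many groups with nearly optimal AUC. Ferrara et al. [6] solve a different problem exactly, with one label-free constraint and the distance to a given ranking as objective.

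Our lottery uses pairwise winning probabilities of independent random variables, which have been studied since Steinhaus and Trybuła [15, 16, 18]. Realizing a small matrix one pair at a time follows an idea of McGarvey [12]. Movahhedrad et al. [13] also construct score distributions with prescribed small cross-AUC differences, to show that an auditing problem is hard. Replacing many objects by a few samples or classes is standard for dense problems [1, 7]. That technique satisfies constraints only approximately, and our repair step removes the resulting error.

## 3 Notations and Problem Settings

There are $K$ disjoint groups, each containing positives and negatives. A *cell* is the nonempty set of individuals with a given group and a given base score. The input lists the numbers of positives and negatives in every cell, in binary.

For a cell $i$ of group $a$, let $\alpha_i$ and $\beta_i$ be the fractions of the positives and of the negatives of $a$ that lie in $i$. Let $p_a$ and $q_a$ be the fractions of all positives and of all negatives that lie in $a$. The score is *calibrated* if it equals the fraction of positives in each cell.

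For probability laws $P,Q$ on $\mathbb R$, put
$$S(P,Q)=\mathbb E\,\mathrm{sign}(Z-Z'),\qquad Z\sim P,\ Z'\sim Q\text{ independent}.$$
This form is antisymmetric and extends bilinearly to signed measures.

**Definition 1 (Adjustment).** An adjustment assigns a law $\mu_i$ on $\mathbb R$ to each cell $i$. Every individual independently draws a new score from the law of their cell. The positives and negatives of group $a$ then have score laws $P_a=\sum_{i\in a}\alpha_i\mu_i$ and $Q_a=\sum_{i\in a}\beta_i\mu_i$.

**Definition 2 (xAUC and disparity [4, 10]).** With ties counted as one half,
$$\mathrm{xAUC}(a,b)=\frac{1+S(P_a,Q_b)}2,\qquad \mathrm{AUC}=\sum_{a,b}p_aq_b\,\mathrm{xAUC}(a,b).$$
The disparity matrix and the disparity are
$$D_{ab}=\mathrm{xAUC}(a,b)-\mathrm{xAUC}(b,a)=\frac{S(P_a,Q_b)+S(Q_a,P_b)}2,\qquad \Delta=\max_{a,b}|D_{ab}|.\tag{1}$$
As in [8], these quantities average over the random draws.

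**Definition 3 (Cross-group ordering, after [3]).** An adjustment is a cross-group ordering if, within each group, a higher base score leads to a strictly higher new score with probability one.

When base scores are distinct and new scores are deterministic and distinct, these are the interleavings of [3].

**Problem Setting.** For a budget $\tau\ge0$, let $\mathrm{OPT}(\tau)$ be the largest AUC of an adjustment with $\Delta\le\tau$. Let $\mathrm{OPT}_{\rm ord}(\tau)$ be the same maximum over cross-group orderings. Both maxima exist (Appendices A and D.1).

The first benchmark suits a discrete or binned score. If the score is the true risk given the features and the group, it also covers every retrained model. Indeed, the label is then independent of the features within a cell, so a model can be replaced by its conditional law in each cell. The second benchmark suits a list of distinct training scores, on which an unrestricted adjustment could simply memorize the labels.

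The benchmarks can differ even for a calibrated score.

**Proposition 1.** There is an instance with three groups and a calibrated score for which $\mathrm{OPT}_{\rm ord}(0)<\mathrm{OPT}(0)$.

Appendix B gives the proof. One group in the example is very small, and we claim only a strict inequality.

## 4 Algorithm

We begin with the repair step.

**Definition 4 (Dice matrix).** A matrix $s$ is a dice matrix if $s_{ab}=S(\nu_a,\nu_b)$ for some laws $\nu_a$, called dice. We write $\mathcal D$ for the set of dice matrices on the index set at hand, and $x\mathcal D=\{xs:s\in\mathcal D\}$.

A *lottery of rate $\rho$* modifies an adjustment as follows. With probability $\rho$, an individual of group $a$ is placed below all ordinary scores, at a position drawn from a law $\nu_a$.

**Proposition 2.** Suppose an adjustment has disparity matrix $D$, and let $E\in\rho^2\mathcal D$ with $0<\rho\le1$. Some lottery of rate $\rho$ changes the disparity matrix to exactly $(1-\rho)^2(D-E)$. It changes each xAUC by at most $2\rho$.

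We thus need the error to be a small multiple of a dice matrix. Small entries alone give a multiple that grows with $K$. The next bound does not.

**Proposition 3.** Let $D$ and $D'$ be given by (1) for laws $(P_a,Q_a)$ and $(P'_a,Q'_a)$. If the total variation distances satisfy $\mathrm{TV}(P_a,P'_a)\le\eta$ and $\mathrm{TV}(Q_a,Q'_a)\le\eta$ for all $a$, then $D-D'\in288\,\eta\,\mathcal D$.

Both propositions are proved in Appendix C. They allow a group to copy the rule of a similar group, because the errors caused by all such copying can be cancelled together. Two identical groups with the same rule have zero disparity, so any number of groups may share a rule. It then suffices to optimize over a bounded number of prototypes.

> **Algorithm 1: adjustment within a disparity budget**
>
> **Input:** the cell counts, a budget $\tau$ and an accuracy $\varepsilon$.
>
> 1. Put each large group in its own class. Sort the other groups into classes with similar ROC curves and similar shares of positives relative to negatives.
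> 2. Represent each class by a bounded number of prototype groups.
> 3. Search a fine grid of adjustments of the prototypes. Keep the most accurate one that nearly meets the budget.
> 4. Assign each group to a prototype of its class, and copy that prototype's rule.
> 5. Add a lottery that cancels the copying error and any excess over the budget.
>
> **Output:** the resulting adjustment.

**Theorem 1.** Given any instance and rational numbers $\tau\ge0$ and $\varepsilon\in(0,1)$, the following can be computed deterministically in time $2^{2^{O(1/\varepsilon^2)}}$ times a fixed polynomial in the input size.

- **(a)** An adjustment with $\Delta\le\tau$ and $\mathrm{AUC}\ge\mathrm{OPT}(\tau)-\varepsilon$.
- **(b)** If in each group the fraction of positives is nondecreasing in the score: an adjustment with $\Delta\le\tau$ and $\mathrm{AUC}\ge\mathrm{OPT}_{\rm ord}(\tau)-\varepsilon$, in which each individual follows one common cross-group ordering with probability at least $1-\varepsilon$.
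- **(c)** For an arbitrary score: a cross-group ordering with $\Delta\le\tau+\varepsilon$ and $\mathrm{AUC}\ge\mathrm{OPT}_{\rm ord}(\tau)-\varepsilon$. Here $1/\varepsilon^2$ in the running time improves to $1/\varepsilon$.

Appendix D gives the parameters and the proof. With $\tau=0$, parts (a) and (b) satisfy all parity equations exactly.

**The weighted objective.** Cui et al. maximize $J=\mathrm{AUC}-\lambda\Delta$. Let $\lambda>0$. A constant score has $J=1/2$, so an optimal adjustment has $\lambda\Delta\le1/2$. Running (a) with $\tau=j\varepsilon/\lambda$ for $j=0,\dots,\lceil1/\varepsilon\rceil$ therefore maximizes $J$ over all adjustments to within $2\varepsilon$, however large $\lambda$ is. Running (c) with $\tau=j\varepsilon$ maximizes $J$ over cross-group orderings to within $(1+2\lambda)\varepsilon$.

**Deterministic lists.** Suppose the scores are distinct and each group has at least $n$ individuals of each label. The output of (c) can then be rounded to a deterministic interleaving, changing each xAUC by at most $2/n$ (Lemma 2).

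## 5 Lower Bound

Let $\mathrm{AUC}_{\max}$ be the largest AUC of any adjustment.

**Theorem 2.** There is a constant $c_0>0$ such that, with $\varepsilon_K=c_0/\log^7K$, it is NP-hard to distinguish the following cases.

- Some cross-group ordering has $\Delta=0$ and $\mathrm{AUC}=\mathrm{AUC}_{\max}$.
- Every adjustment has $\Delta>\varepsilon_K$ or $\mathrm{AUC}<\mathrm{AUC}_{\max}-\varepsilon_K$.

This holds for calibrated scores and groups of equal size $(\log K)^{O(1)}$, each with base rate $1/2$. For lists with distinct scores, it is also NP-hard to approximate the maximum of $\mathrm{AUC}-\Delta$ over deterministic interleavings to within $\varepsilon_K/4$.

The proof is in Appendix E. Each part of Theorem 1, with $\tau=0$ and $\varepsilon=\varepsilon_K$, distinguishes the two cases. A running time of $2^{2^{o(\varepsilon^{-1/7})}}$ times a polynomial would thus solve an NP-hard problem in time $2^{K^{o(1)}}$, contradicting the Exponential Time Hypothesis [9].

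The reduction uses the fact that individuals of equal risk can be reordered at no cost in AUC. One shared risk level encodes a Boolean formula through a sparse set of group pairs. Another $O(\log K)$ levels absorb the disparities of all other pairs. Since there are so few levels, they are far apart, and mixing them has a noticeable cost.

## 6 Robustness Discussion

**Small remaining disparity.** A nearly fair ranking cannot be much more accurate than every exactly fair one, however many groups there are.

**Corollary 1.** There is an absolute constant $C$ such that, for every instance and $0<\tau\le1/2$,
$$\mathrm{OPT}(\tau)-\mathrm{OPT}(0)\le \frac{C}{\sqrt{\log(1/\tau)}}.$$

This is proved at the end of Appendix D.

**Shifted score distributions.** Cui et al. [3] study differences between training and test distributions empirically. When the new distribution is known, parity can be restored without optimizing again.

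**Corollary 2.** Suppose an adjustment has $\Delta=0$. In each group, let the distributions $(\alpha_i)$ and $(\beta_i)$ change by at most $\eta\le1/289$ in total variation. Then a lottery of rate $17\sqrt\eta$, which depends on the new distributions, restores $\Delta=0$.

*Proof.* Every $P_a$ and $Q_a$ moves by at most $\eta$. By Proposition 3, the new disparity matrix lies in $289\eta\,\mathcal D$. Take this matrix as $E$ in Proposition 2. ∎

## 7 Conclusion

For a given finite distribution and any number of groups, randomized post-processing attains exact xAUC parity and nearly optimal AUC in polynomial time at every fixed accuracy. Under the Exponential Time Hypothesis, the dependence on the accuracy must be doubly exponential.

Two questions remain open. The first is the correct power of $1/\varepsilon$, which lies between $1/7$ and $2$. The second is whether a scheme can be exactly fair and strictly order preserving at the same time.

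## A Analysis on Dice Matrices

**Lemma 1.** Consider matrices on $n$ indices.

1. Every $s\in\mathcal D$ is realized by dice on $\{1,\dots,n^2\}$, and also by bounded atomless dice. In particular, $\mathcal D$ is compact.
2. If $s\in\mathcal D$ and $|\theta|\le1$, then $\theta s\in\mathcal D$. A sum of $r$ members of $x\mathcal D$ lies in $r^2x\mathcal D$.
3. For $s\in\mathcal D$ and a partition $\Pi$ of the indices, let $s^\Pi$ keep the entries inside parts and set the others to zero. Then $s^\Pi\in2\mathcal D$.
4. A skew-symmetric matrix with entries in $[-\delta,\delta]$ lies in $n^4\delta\,\mathcal D$.

*Proof.* (1) The vector $(s_{ij})_{j\ne i}$ is the $\nu_i$-mean of a bounded function from $\mathbb R$ to $\mathbb R^{n-1}$, so it lies in the convex hull of that function's values. By Carathéodory's theorem, $\nu_i$ can be replaced by a law with at most $n$ atoms without changing $s$. Do this for each $i$ in turn, and number the atoms in increasing order. Adding independent uniform noise from $(0,1)$ gives atomless dice with the same matrix.

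(2) Place realizations of $s^1,\dots,s^r$ in disjoint intervals, and let every die use the $j$-th interval with probability $w_j$. Comparisons between different intervals cancel, so the resulting matrix is $\sum_jw_j^2s^j$. Equal weights give the claim on sums. Reflection realizes $-s$, and combining $s$ and $-s$ with weights $(1\pm\theta)/2$ gives $\theta s$.

(3) Realize $s$ in $(0,1)$. Translate each die of the $j$-th part by $+j$ or $-j$ with equal probability. For dice in different parts, the comparison is decided by the coin of the part with larger $j$, so the entry is zero. Inside a part the entry is halved.

(4) Apply (3) to distinct constants, with one part of size two and all other parts singletons, and then scale. This shows that a skew-symmetric matrix supported on one pair, with entries in $[-\delta,\delta]$, lies in $2\delta\mathcal D$. Sum at most $n^2/2$ such matrices. ∎

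We use three further observations.

- If $s\in\mathcal D$ and $\pi$ is any map into its index set, then $(s_{\pi(a)\pi(b)})\in\mathcal D$, by repeating dice.
- The constructions in (2)–(4) only mix affine copies of the given laws. They take polynomial time for laws made of finitely many atoms and uniform pieces with rational data.
- Every xAUC is an affine function of the dice matrix $(S(\mu_i,\mu_j))$ of the cells, and being a cross-group ordering means that certain entries equal $1$. So both feasible sets in Section 3 are compact, and we may always assume that new scores are bounded and atomless.

## B Proof of Proposition 1

Group $a$ has $10^4N$ positives and $10^4N$ negatives. Group $b$ has $8\cdot10^4N$ positives and $10^4N$ negatives. Their cells are listed below, with $\alpha$ and $\beta$ in units of $10^{-4}$. The column $\xi$ is the running total of $\beta$ in $a$ minus that in $b$. The column $\zeta$ is the same for $\alpha$.

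| Cell | Group | $\alpha$ | $\beta$ | Odds | $\xi$ | $\zeta$ |
|---|---|---|---|---|---|---|
| 1 | $a$ | 0 | 9765 | 0 | 9765 | 0 |
| 2 | $b$ | 2 | 9760 | 1/610 | 5 | −2 |
| 3 | $a$ | 1 | 214 | 1/214 | 219 | −1 |
| 4 | $b$ | 1 | 214 | 8/214 | 5 | −2 |
| 5 | $a$ | 5 | 15 | 1/3 | 20 | 3 |
| 6 | $b$ | 1 | 21 | 8/21 | −1 | 2 |
| 7 | $a$ | 2 | 4 | 1/2 | 3 | 4 |
| 8 | $b$ | 5 | 1 | 40 | 2 | −1 |
| 9 | $a$ | 41 | 1 | 41 | 3 | 40 |
| 10 | $b$ | 37 | 4 | 74 | −1 | 3 |
| 11 | $a$ | 9951 | 1 | 9951 | 0 | 9954 |
| 12 | $b$ | 9954 | 0 | ∞ | 0 | 0 |

Group $c$ has a low cell with one positive and two negatives, and a high cell with two positives and one negative. The base score is the fraction of positives in a cell. We call $1-\mathrm{xAUC}$ an *error*.

The odds increase strictly. So the number of correctly ranked pairs inside $a\cup b$ is maximal exactly when the twelve cells are almost surely in the listed order, from bottom to top. Assume this order for now. It has $D_{ab}=0$, since the two errors, in units of $10^{-8}$, are
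$$1\cdot240+5\cdot26+2\cdot5+41\cdot4=544=2\cdot235+1\cdot21+1\cdot6+5\cdot2+37\cdot1.$$

Regard $\xi$ and $\zeta$ as differences of distribution functions of the atomless new scores. The point $(\xi,\zeta)$ starts at $(0,0)$ and moves along the segments between consecutive rows. If $Z_{\rm hi}$ and $Z_{\rm lo}$ are the new scores of the cells of $c$, then
$$3\cdot10^4\,(D_{ca}-D_{cb})=\mathbb E(2\xi+\zeta)(Z_{\rm hi})+\mathbb E(\xi+2\zeta)(Z_{\rm lo}).\tag{2}$$
By the table, both functions are nonnegative. Both vanish at the two ends, that is, below or above all twelve cells. Otherwise $2\xi+\zeta$ vanishes only between cells 6 and 7, and $\xi+2\zeta$ only between cells 8 and 9.

*A fair adjustment.* Put the high cell between cells 6 and 7. Put the low cell at the bottom with probability $x$, and otherwise between cells 8 and 9. In units of $1/30000$, the errors between $c$ and $a$ are $14+9998x$ and $22-16x$. These agree at $x=8/10014$, and (2) then gives $D_{cb}=0$. The errors between $c$ and $b$ both equal $22-18x$. So all four cross-group errors of $c$ are below $0.001$.

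*Fair orderings.* A cross-group ordering cannot use both interior positions, since the low cell would then sometimes outrank the high cell. By (2), parity forces one cell of $c$ to lie entirely at the ends. That cell contributes at least $1/3$ to the sum of the two errors against $a$, and likewise against $b$. By parity, all four errors are at least $1/6$.

*Removing the assumption.* The expected number of correctly ranked pairs is $N^2A_2+NA_1+A_0$. The three terms count pairs inside $a\cup b$, between $c$ and $a\cup b$, and inside $c$. Each $A_j$ is a bounded continuous function of the dice matrix, and the constraints do not depend on $N$.

Suppose that for infinitely many $N$, some fair ordering is at least as accurate as the adjustment above. By compactness, a subsequence converges to a fair ordering that maximizes $A_2$ and has $A_1$ at least as large as that adjustment. This contradicts $1/6>0.001$. ∎

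## C Proofs of Propositions 2 and 3

For families $P=(P_a)$ and $Q=(Q_a)$ of signed measures, put
$$B(P,Q)_{ab}=\tfrac12\big(S(P_a,Q_b)+S(Q_a,P_b)\big).$$
The map $B$ is bilinear and symmetric in $P$ and $Q$. We have $D=B(P,Q)$, and $B(\nu,\nu)\in\mathcal D$ for every family of laws $\nu$.

*Proof of Proposition 2.* By Lemma 1, there are dice $\nu$, supported below all current scores, with $B(\nu,\nu)=(1-\rho)^2E/\rho^2$. Every entry of $B(\nu,Q)$ equals $(-1+1)/2=0$, and likewise $B(P,\nu)=0$. Hence
$$B\big((1-\rho)P+\rho\nu,\ (1-\rho)Q+\rho\nu\big)=(1-\rho)^2D+\rho^2B(\nu,\nu)=(1-\rho)^2(D+E).$$
Since $-E$ also lies in $\rho^2\mathcal D$, we may use it in place of $E$. A comparison is affected only if one of its two individuals enters the lottery, which has probability at most $2\rho$. ∎

*Proof of Proposition 3.* Assume $\eta>0$. Write $P_a-P'_a=\eta(U_a-V_a)$ with probability laws $U_a,V_a$. To obtain them, divide the positive and negative parts by $\eta$ and add the missing mass at a common point. Similarly write $Q_a-Q'_a=\eta(U'_a-V'_a)$. Then
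$$D-D'=\eta\big[B(U,Q)-B(V,Q)+B(P',U')-B(P',V')\big].$$
For families of laws $\mu,\nu$, polarization gives
$$B(\mu,\nu)=2B\big(\tfrac{\mu+\nu}2,\tfrac{\mu+\nu}2\big)-\tfrac12B(\mu,\mu)-\tfrac12B(\nu,\nu).$$
Thus $D-D'$ is a sum of twelve members of $2\eta\mathcal D$. By Lemma 1(2), it lies in $288\eta\mathcal D$. ∎

## D Proof of Theorem 1

### D.1 Profiles and rules

Lay the cells of group $a$ side by side on $[0,1]$, giving cell $i$ an interval of length $(\alpha_i+\beta_i)/2$. The *profile* $f_a$ equals $(\alpha_i-\beta_i)/(\alpha_i+\beta_i)$ on that interval. It has mean zero and values in $[-1,1]$. For part (a), order the cells by this value. For parts (b) and (c), order them by score. Thus $f_a$ is nondecreasing in (a) and (b).

A *rule* is a possibly randomized map $\varphi_a:[0,1]\to\mathbb R$. It gives each cell the law of $\varphi_a(u)$, with $u$ uniform on the cell's interval. Then $P_a$ and $Q_a$ are the images under $\varphi_a$ of the densities $1+f_a$ and $1-f_a$. Every adjustment arises from rules.

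Call a rule *increasing* if it is deterministic and strictly increasing. Increasing rules give cross-group orderings. Conversely, every atomless cross-group ordering arises in this way, with $\varphi_a$ the quantile function of $(P_a+Q_a)/2$.

A fair ordering always exists, by the insertion idea of [3, Proposition 1]. Number the groups, and let $\varphi_a(u)=u-a$ for $u<1/2$ and $\varphi_a(u)=u+a$ otherwise. For $a>b$,
$$\mathrm{xAUC}(a,b)=\int_{1/2}^1(1+f_a)=\int_0^{1/2}(1-f_a)=\mathrm{xAUC}(b,a).$$

**Lemma 2.** Fix the rules.

1. If each profile changes by at most $2\eta$ in $L^1$, then each $P_a$ and $Q_a$ moves by at most $\eta$ in total variation, and each xAUC by at most $2\eta$.
2. If the rules are increasing and each function $u\mapsto\int_0^uf_a$ changes by at most $\eta$ uniformly, then each xAUC moves by at most $2\eta$.
3. If the rules are increasing, some total order of the cells keeps the within-group order and changes $\mathrm{xAUC}(a,b)$ by at most $\max_{i\in a}\alpha_i+\max_{j\in b}\beta_j$.

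*Proof.* For (1), a randomized map does not increase total variation, and xAUC is the mean of a $[0,1]$-valued function of two independent scores.

For (2), the indicator of $\varphi_a(u)>\varphi_b(v)$ is a threshold function of each variable. Change the law of $u$, and then that of $v$.

For (3), choose an interior point of each cell so that all images are distinct, and order the cells by these images. Let $a\ne b$. For fixed $v$, replacing $u$ by the chosen point of its cell changes the indicator in at most one cell of $a$. Then do the same for $v$. The values $\mathrm{xAUC}(a,a)$ do not change. ∎

### D.2 The reduced instance

Fix an integer $k$. Let $\bar f$ be obtained by averaging $f$ over each of the $k$ equal subintervals of $[0,1]$. We assign each group a *type*.

- In (a) and (b), the type is the sequence of the $k$ values of $\lfloor k\bar f_a\rfloor$. It is nondecreasing, so there are at most $\binom{3k}{k}\le8^k$ types. Monotonicity also gives $\|f_a-\bar f_a\|_1\le2/k$. Groups $a,b$ of the same type thus have $\|f_a-\bar f_b\|_1\le3/k$.
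- In (c), the type is the sequence $\lfloor k\int_0^{j/k}f_a\rfloor$ for $j=0,\dots,k$. Its increments lie in $\{-1,0,1\}$, so there are at most $3^k$ types. Groups of the same type have $|\int_0^u(f_a-\bar f_b)|\le2/k$ for all $u$.

In either case, Lemma 2 applies to the exchange of $f_a$ and $\bar f_b$ with $\eta=2/k$.

Put $w_a=p_a+q_a$. Each group with $w_a>1/k$ forms its own *heavy* class, and there are at most $2k$ of these. Divide the other groups into *light* classes according to their type and $\lfloor kp_a/w_a\rfloor$. For a class $\Gamma$, let $p_\Gamma,q_\Gamma,w_\Gamma$ be the sums over its members.

The *reduced instance* has one prototype group for each heavy class and $k$ for each light class. The prototypes of $\Gamma$ share the weights $p_\Gamma$ and $q_\Gamma$ equally. Each has $k$ cells and the profile $\bar f_b$ of one fixed member $b\in\Gamma$. The number of prototypes is at most
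$$L=k\big((k+1)8^k+2\big)=2^{O(k)}.$$

**Lemma 3.**

1. Suppose the original groups have rules with AUC equal to $A$. One can choose a member $a(\pi)$ of the class of each prototype $\pi$ so that the rules $\varphi_{a(\pi)}$ give the reduced instance an AUC of at least $A-9/k$.
2. Suppose the prototypes have rules with AUC equal to $A'$. One can compute a prototype $\pi(a)$ of the class of each group $a$ so that the rules $\varphi_{\pi(a)}$ give the original instance an AUC of at least $A'-5/k$.

*Proof.* (1) Choose the $a(\pi)$ independently, taking $a\in\Gamma$ with probability $w_a/w_\Gamma$. At first, let $\pi$ also take the profile of $a(\pi)$.

Set $p'_a=p_\Gamma w_a/w_\Gamma$ and $q'_a=q_\Gamma w_a/w_\Gamma$. The expected AUC differs from $\sum_{a,b}p'_aq'_b\,\mathrm{xAUC}(a,b)$ only through comparisons of a light prototype with itself. These have total weight at most $1/k$.

By the definition of the classes, $|p_a-p'_a|=|q_a-q'_a|\le w_a/k$. Since $\sum_aw_a=2$, the expected AUC is at least $A-5/k$. Fix a choice that attains this. Restoring the prototypes' profiles costs at most $4/k$.

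(2) Choose the $\pi(a)$ independently and uniformly. At first, let $a$ also take the profile of $\pi(a)$. The expected AUC differs from $A'$ only through comparisons of a light group with itself. These have weight $\sum_{a\text{ light}}p_aq_a\le1/k$.

Each term of the AUC involves at most two choices. So the method of conditional expectations finds an assignment with value at least $A'-1/k$ in polynomial time. Restoring the true profiles costs at most $4/k$. ∎

In both parts, before the profiles are restored, the new disparity matrix is obtained from the old one by selecting and repeating indices. In particular, its entries obey the same bound.

### D.3 Part (a)

Set
$$k=\lceil145/\varepsilon\rceil^2,\qquad \rho=\frac{24}{\sqrt k},\qquad \delta=\frac1{kL^4},\qquad W=(Lk)^2.$$
By Lemma 2(1) and Proposition 3, restoring the profiles in either part of Lemma 3 changes the disparity matrix by a member of $(576/k)\mathcal D=\rho^2\mathcal D$.

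*A good grid point exists.* Apply Lemma 3(1) to an optimal adjustment. Cancel the effect of restoring the profiles by a lottery of rate $\rho$. The reduced instance now has $\Delta\le\tau$ and an AUC of at least $\mathrm{OPT}(\tau)-9/k-2\rho$.

It has at most $Lk$ cells, so by Lemma 1(1) their laws may be taken on $\{1,\dots,W\}$. Round the probabilities to multiples of $\delta/W$ without enlarging the supports. This moves each law by at most $\delta$ in total variation. The result satisfies
$$\Delta\le\tau+4\delta,\qquad \mathrm{AUC}\ge\mathrm{OPT}(\tau)-9/k-2\rho-2\delta.$$

*Search.* Enumerate the at most $(W/\delta+1)^{WLk}=2^{2^{O(k)}}$ adjustments of this form. Among those with $\Delta\le\tau+4\delta$, keep one with the largest AUC. Let $\widetilde D$ be its disparity matrix, and apply Lemma 3(2).

*Repair.* The original groups now have disparity matrix $D=D^0+E^1+E^2$, where the three terms are as follows.

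- $D^0_{ab}$ is $\widetilde D_{\pi(a)\pi(b)}$ truncated to $[-\tau,\tau]$.
- $E^1$ is the part removed by truncation. It repeats the indices of a skew-symmetric matrix of order at most $L$ whose entries are bounded by $4\delta$. So $E^1\in4\delta L^4\mathcal D\subseteq\rho^2\mathcal D$.
- $E^2\in\rho^2\mathcal D$ comes from restoring the true profiles.

Hence $E^1+E^2\in(2\rho)^2\mathcal D$. A lottery of rate $2\rho$ produces the disparity matrix $(1-2\rho)^2D^0$, so $\Delta\le\tau$. The total loss in AUC is at most
$$14/k+2\delta+6\rho\le16/k+144/\sqrt k\le\varepsilon.$$

The final lottery is built by the explicit constructions of Appendix C and Lemma 1(2)–(4). All numbers are rational, and the work apart from the enumeration is polynomial in $L$ and the input size. ∎

### D.4 Part (b)

Repeat D.3, starting from an optimal ordering with increasing rules. The adjustment obtained for the reduced instance is an ordering together with a lottery of rate $\rho$. Its xAUC values depend only on the dice matrix of the ordering and that of the lottery.

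Apply Lemma 1(1) and the rounding to these two families separately. Supports do not grow, so the first family remains an ordering. Enumerate only pairs of this form.

Before applying Lemma 3(2), add uniform noise to the chosen ordering and pass to its quantile functions. These are increasing, piecewise linear rules with rational data. Each group copies such a rule together with its prototype's lottery. The repair and the estimates are unchanged. An individual enters one of the two lotteries with probability at most $3\rho\le\varepsilon$. ∎

### D.5 Part (c)

Set $k=\lceil24/\varepsilon\rceil$. Applied to an optimal ordering, Lemma 3(1) gives increasing rules for the prototypes with $\Delta\le\tau+8/k$. Their cells have $\alpha_i,\beta_i\le2/k$. By Lemma 2(3), some total order of the cells has
$$\Delta\le\tau+16/k,\qquad \mathrm{AUC}\ge\mathrm{OPT}_{\rm ord}(\tau)-13/k.$$

Enumerate the at most $(Lk)!$ orders that keep the order within each prototype. Take the most accurate one with $\Delta\le\tau+16/k$. Map its $r$-th cell affinely and increasingly onto $(r,r+1)$, and apply Lemma 3(2). The resulting ordering has $\Delta\le\tau+24/k$ and loses at most $18/k$ in AUC. ∎

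### D.6 Proof of Corollary 1

Run D.3 with any square $k\ge145^2$ for which $\tau\le\delta$. The entries of $\widetilde D$ are then bounded by $5\delta$, and $5\delta L^4\le\rho^2$. So we may put all of $\widetilde D$ into $E^1$ and take $D^0=0$. This gives
$$\mathrm{OPT}(0)\ge\mathrm{OPT}(\tau)-145/\sqrt k.$$
Since $1/\delta=2^{O(k)}$, we can take $k=\Omega(\log(1/\tau))$ whenever $\tau$ is below an absolute constant. For larger $\tau$, the claim holds by increasing $C$. ∎

## E Proof of Theorem 2

We use the following result of Feige [5]. There is a constant $\kappa>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $1-\kappa$ of the clauses can be satisfied. This holds when each clause has three distinct variables and each variable occurs in exactly five clauses.

### E.1 From a formula to dice

Introduce two dice $M^-_\ell,M^+_\ell$ for each literal $\ell$, and two dice $X_C,Y_C$ for each clause $C$. List the literals $\ell_1,\ell_2,\ell_3$ of $C$ in increasing order of their variables. For all literals, all clauses and $r=1,2,3$, require
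$$\Pr[M^-_\ell<M^+_\ell]=1,\qquad \Pr[X_C>Y_C]=\tfrac49,$$
$$\Pr[X_C<M^-_{\ell_r}]=\tfrac r3,\qquad \Pr[Y_C<M^+_{\neg\ell_r}]=\tfrac{r-1}3.$$

A clause *uses* its own two dice and the twelve dice of its variables. Each die is used by at most five clauses. The number $K$ of dice is at most five times the number of clauses.

**Lemma 4.** If the formula is satisfiable, some dice meet all requirements without ties in the required pairs. Conversely, any atomless dice determine a truth assignment that satisfies every clause for which the requirements among its fourteen dice hold to within $10^{-6}$.

*Proof.* Fix a satisfying assignment. For variable number $v$, put $(M^-,M^+)$ at $(20v+3,\,20v+4)$ for its true literal and at $(20v-4,\,20v-3)$ for its false literal.

Each of $X_C,Y_C$ is uniform on three points, one for each variable $v$ of $C$. For one chosen true literal, these points are $20v+1$ for $X_C$ and $20v-1$ for $Y_C$. For the other two literals they are $20v-5$ and $20v+5$. All requirements then hold.

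Conversely, choose $t_\ell$ with $\Pr[M^-_\ell>t_\ell]=\Pr[M^+_\ell<t_\ell]$. Set $v$ true exactly when $t_v>t_{\neg v}$. The square of the common probability is at most $\Pr[M^-_\ell>M^+_\ell]$. So for the variables of a clause as in the statement, that common probability is at most $0.001$.

If such a clause is false, then $t_{\ell_r}\le t_{\neg\ell_r}$ for every $r$. Hence the distribution functions of $X_C$ and $Y_C$ satisfy
$$F_X(t_{\ell_r})\ge\tfrac r3-0.002,\qquad F_Y(t_{\ell_r})\le\tfrac{r-1}3+0.002.$$
The variables $u=F_X(X_C)$ and $u'=F_Y(Y_C)$ are independent and uniform. We have $X_C<Y_C$ whenever, for some $r$, both $u<r/3-0.002$ and $u'>(r-1)/3+0.002$. These three rectangles cover area at least $2/3-0.012$. Thus $\Pr[X_C>Y_C]\le1/3+0.012$, contradicting the requirement $4/9$. ∎

### E.2 Absorbing the other pairs

The required pairs form a graph $G$ on the $K$ dice, with maximum degree at most six. Each edge prescribes an entry of the dice matrix, from a fixed finite set of values.

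Color the vertices greedily with 37 colors so that vertices at distance at most two differ. Refine each color by recording the colors of the vertex's neighbors and the values prescribed on those edges. The number of refined colors is bounded by an absolute constant.

The edges between two refined colors $c,d$ form a matching, and they all prescribe the same value $T_{cd}=-T_{dc}$. Put $T_{cd}=0$ when there are no such edges, which includes the case $c=d$. Write $T_{ab}$ for the value at the colors of vertices $a,b$.

We define $O(\log K)$ vertex sets, called *windows*. Each color class is a window. For each pair of colors $c<d$, we also assign binary labels of length $\lceil\log_2K\rceil$:

- A vertex of color $c$ is labeled by its own index.
- A vertex of color $d$ is labeled by the index of its neighbor of color $c$, or by its own index if it has none.

Vertices of colors $c$ and $d$ are adjacent exactly when their labels agree. For each bit position $j$ and value $e\in\{0,1\}$, the window $(c,d,j,e)$ consists of the $c$-vertices with $j$-th bit $e$ and the $d$-vertices with $j$-th bit $1-e$. No window contains an edge of $G$.

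**Lemma 5.** Suppose $s\in\mathcal D$ agrees with $T$ on the edges of $G$. Then each window $V$ has a matrix $E^V\in18\mathcal D$, indexed by $V$, such that for all $a\ne b$,
$$\sum_{V\ni a,b}E^V_{ab}=T_{ab}-s_{ab}.$$

*Proof.* On a color class, take $E^V=-s$.

On a window $(c,d,j,e)$, let $\Pi$ partition the vertices by the first $j-1$ bits of their labels, and let $\Pi'$ refine $\Pi$ by color. Take
$$E^V=T^\Pi-s^\Pi+s^{\Pi'}.$$
On two colors, $T$ is a dice matrix, since it repeats the indices of a $2\times2$ skew-symmetric matrix with entries in $[-1,1]$. By Lemma 1, $E^V$ is a sum of three members of $2\mathcal D$, so it lies in $18\mathcal D$.

The entry $E^V_{ab}$ equals $T_{ab}-s_{ab}$ if $a,b$ have different colors and their labels first differ at bit $j$. Otherwise it is zero. So each nonadjacent pair receives $T_{ab}-s_{ab}$ exactly once. For an adjacent pair, both sides of the identity vanish. ∎

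### E.3 The ranking instance

There is one group for each die, and $p_a=q_a=1/K$. We describe a cell by a *mass* $m_i$ and a *level* $z_i\in[-1,1]$, with
$$\alpha_i=m_i(1+z_i),\qquad \beta_i=m_i(1-z_i).$$
Its base score is $(1+z_i)/2$. Each group will have total mass one and mean level zero. With base rate $1/2$, the score is then calibrated.

Write $(z,Z)$ for the level and atomless new score of a random individual. For independent individuals of groups $a$ and $b$, equation (1) becomes
$$D_{ab}=\mathbb E\big[(1-zz')\,\mathrm{sign}(Z-Z')\big].\tag{3}$$
For independent individuals of the whole population, $\mathrm{AUC}=\frac12+\frac12\mathbb E[(z-z')\,\mathrm{sign}(Z-Z')]$. Therefore
$$\mathrm{AUC}_{\max}-\mathrm{AUC}=2\,\mathbb E\big[(z-z')_+\,\mathbf 1\{Z<Z'\}\big].\tag{4}$$

Let $R=O(\log K)$ be the number of windows plus the number of color pairs $c<d$. Give each of these objects its own *site* $x\in\{r/(2R):1\le r\le R\}$. Put $m=1/(11R)$ and $h=1/(8R)$. The cells are as follows.

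1. Every group has mass $m$ at level $0$.
2. For a window with site $x$, each member has mass $5m$ at $x$ and mass $5m$ at $-x$.
3. For colors $c<d$ with site $x$, let
$$\theta=\frac12-\frac{T_{cd}}{4(1-x^2)}\in\Big[\frac16,\frac56\Big].$$
For each $y\in\{x,-x\}$, groups of color $c$ have mass $m$ at $y$. Groups of color $d$ have mass $\theta m$ at $y-(1-\theta)h$ and mass $(1-\theta)m$ at $y+\theta h$.
4. The remaining mass of each group is split equally between the levels $\pm1$.

Distinct levels differ by at least $g=1/(48R)$. The number of color pairs is bounded, so all masses and levels have a common denominator $R^{O(1)}$. The groups can therefore be given equal size $(\log K)^{O(1)}$.

We claim that
$$\sum_{i\in a,\ j\in b}m_im_j(1-z_iz_j)\,\mathrm{sign}(z_i-z_j)=-m^2T_{ab}.\tag{5}$$

To see this, divide the levels into zones around $0$, $\pm1$ and the points $\pm x$. The mass of a group in a zone has its mean at the center of the zone. Between two different zones, the summand is affine in each level, so we may move these masses to the centers. Each group then becomes symmetric about $0$. The summand changes sign under reflection, so the terms from different zones cancel.

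Within a zone, groups of the same color have equal laws or share a single level, so they contribute zero. The only remaining terms come from item 3, with $a$ of color $c$ and $b$ of color $d$ or the reverse. In the first case, the zone at $y$ contributes
$$m^2\big[(2\theta-1)(1-y^2)+2\theta(1-\theta)yh\big].$$
Summing over $y=\pm x$ gives $2m^2(2\theta-1)(1-x^2)=-m^2T_{cd}$. The reverse case follows by antisymmetry. This proves (5).

### E.4 Satisfiable formulas

Take $s$ from Lemma 4 and the matrices $E^V$ from Lemma 5. Rank different levels in increasing order. This gives a cross-group ordering, and by (4) it attains $\mathrm{AUC}_{\max}$. Inside each level we are free to use any dice matrix.

- At level $0$, use $s$.
- At the positive site $x$ of a window $V$, use $E^V/(25(1-x^2))$. This is a dice matrix, because $25(1-x^2)\ge18$.
- At all other levels, use the zero matrix.

By (3), (5) and Lemma 5,
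$$D_{ab}=m^2\Big(-T_{ab}+s_{ab}+\sum_{V\ni a,b}E^V_{ab}\Big)=0.$$

### E.5 Recovering an assignment

Suppose an atomless adjustment has $\Delta\le\varepsilon$ and $\mathrm{AUC}\ge\mathrm{AUC}_{\max}-\varepsilon$, where $\varepsilon\le1$.

Pick a number $y$ in each of the at most $2/g$ gaps between consecutive levels. By continuity, there is a threshold $t_y$ with
$$\Pr[z>y,\ Z<t_y]=\Pr[z<y,\ Z>t_y]=:e_y.$$
Equation (4) gives $2g\,e_y^2\le\varepsilon$.

Call an individual *misplaced* if one of these two events occurs for some $y$. This has probability at most $\sigma=3\sqrt\varepsilon\,g^{-3/2}$. Two individuals of different levels who are not misplaced are almost surely ranked in the order of their levels.

Call a group *good* if its members are misplaced with probability at most $50\sigma/\kappa$. By Markov's inequality, at most $\kappa K/50$ groups are not good. Hence at most a fraction $\kappa/2$ of the clauses use a die whose group is not good.

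Let $s^0$ be the dice matrix of the cells at level $0$, and let $a,b$ be adjacent good groups. They share only the levels $0$ and $\pm1$. Pairs with $z=z'=\pm1$ contribute nothing to (3), and pairs with $z=z'=0$ contribute $m^2s^0_{ab}$. Reversing a pair changes the integrand of (3) by at most $4$. So (5) gives
$$\big|D_{ab}-m^2(s^0_{ab}-T_{ab})\big|\le400\sigma/\kappa.$$
Therefore
$$|s^0_{ab}-T_{ab}|\le\frac{\varepsilon+400\sigma/\kappa}{m^2}=O\big(\sqrt\varepsilon\,R^{7/2}\big).$$

For $\varepsilon=c_0/\log^7K$ with $c_0$ small enough, this is at most $10^{-6}$. Lemma 4 then gives an assignment satisfying at least a fraction $1-\kappa/2$ of the clauses. Together with E.4, this proves the first assertion of the theorem.

### E.6 Lists with distinct scores

Put $n=\lceil100/\varepsilon_K\rceil$ and $F_a(u)=\int_0^u(1+f_a)$, with cells ordered by score. Replace group $a$ by a list of $2n$ individuals with distinct scores, in which the $j$-th from the bottom has label
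$$\Big\lfloor nF_a\Big(\frac j{2n}\Big)\Big\rfloor-\Big\lfloor nF_a\Big(\frac{j-1}{2n}\Big)\Big\rfloor.$$
Since $F_a$ is nondecreasing and 2-Lipschitz, each label is $0$ or $1$. The list has $n$ positives, and its function $F_a$ differs from the original one by at most $2/n$.

By Lemma 2(2) and (3), we can pass in either direction between cross-group orderings of the original instance and deterministic interleavings of the lists, changing each xAUC by at most $6/n$. The two maxima of $\mathrm{AUC}-\Delta$ thus differ by at most $18/n\le0.18\,\varepsilon_K$.

For the original instance, this maximum equals $\mathrm{AUC}_{\max}$ in the first case of the theorem, and is below $\mathrm{AUC}_{\max}-\varepsilon_K$ in the second. For the lists, the cases remain separated by at least $0.64\,\varepsilon_K$. An approximation to within $\varepsilon_K/4$ distinguishes them. ∎
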